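# Differentiate Your Uncertainty: Near-Optimal Convergence for Adaptive Sinkhorn DRO with Hard Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive distributionally robust optimization (DRO) lets a model reshape its own uncertainty set through a learned transport cost and a hard confidence filter. Huang, Li and Ding state that their method, AdaDRO, reaches an $\epsilon$-stationary point with $O(\epsilon^{-4}\log^2\frac1\epsilon)$ samples. We first show that this statement is false: the gradient it measures, which holds the uncertainty set fixed, can stay bounded away from zero. We then prove a convergence theorem for the same objective with the uncertainty set differentiated as well. It needs no smoothness, no bounded iterates and no smallness of the feedback, and it has no error floor. In dimension $d$, our algorithm finds an $(r,\epsilon)$-Goldstein stationary point with $O(r^{-1}\epsilon^{-3})$ gradient evaluations and $O(\sqrt d\,r^{-2}\epsilon^{-3})$ samples. Black-box finite differences give $O(d^2r^{-3}\epsilon^{-3})$. Finally, for $r\ge\epsilon$ and large $d$, we prove that our sample bound is optimal among single-pass algorithms in all three parameters, up to a factor $\sqrt{\log d}$.

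## 1 Introduction

Sinkhorn DRO [2] trains a model against the worst distribution in an entropic optimal transport neighborhood of the data. The neighborhood is determined by a transport cost and a reference distribution $\nu$, and both are hard to choose in advance. AdaDRO, proposed by Huang, Li and Ding [1], learns the cost and removes from $\nu$ the samples on which the current model has low confidence. The worst-case distribution $Q_\theta$ then moves with the parameters $\theta\in\mathbb R^d$, and iteration $t$ uses the objective

$$F_t(\theta)=\mathbb E_{q\sim Q_{\theta_t}}[\ell(\theta,q)].$$

The main theorem of [1] (Theorem 3.2, stated in full as Theorem B.7) asserts that $\min_{t<T}\mathbb E\|\nabla F_t(\theta_t)\|^2\le\epsilon^2$ after $O(\epsilon^{-4}\log\frac1\epsilon)$ iterations and $O(\epsilon^{-4}\log^2\frac1\epsilon)$ samples. Its proof tracks the value $F_t(\theta_t)=F(\theta_t)$, where

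$$F(\theta)=\mathbb E_{q\sim Q_\theta}[\ell(\theta,q)].$$

There are two obstacles to such a theorem. *First*, the **frozen gradient** $\nabla F_t(\theta_t)$ omits the derivative of $Q_\theta$, so it need not be a descent direction for $F$. *Second*, the omitted derivative is hard to estimate. The filter is discontinuous on each sample, and its contribution comes entirely from samples on the acceptance boundary. This leads to our question:

*Can adaptive DRO with a hard filter be solved to arbitrary accuracy, and how many samples does this take?*

Our contributions are as follows.

- **A counterexample.** On a two-dimensional instance satisfying the assumptions of [1], the AdaDRO iterates are bounded and the frozen gradient has norm at least $1/3$ forever (Proposition 3.1).
- **Convergence without an error floor.** Under weaker regularity assumptions, we find an $(r,\epsilon)$-stationary point of $F$ with $O(r^{-1}\epsilon^{-3})$ gradient evaluations and $O(\sqrt d\,r^{-2}\epsilon^{-3})$ samples (Theorem 3.3). The guarantee concerns the hard filter itself. If $F$ is smooth, we obtain the inequality claimed in [1], with $\nabla F$ in place of $\nabla F_t$, in $O(\epsilon^{-4})$ iterations (Corollary 3.4).
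- **A matching lower bound.** Single-pass algorithms need $\Omega(\sqrt{d/\log d}\;r^{-2}\epsilon^{-3})$ samples, even with exact gradients of the loss, the cost and the filter score (Theorem 4.1).

To see why the criterion has to change, let $\theta\in\mathbb R$, let $q$ be uniform on $[0,2\pi)$, and let the cost be zero. Take $\ell(\theta,q)=1+\sin(\theta+q)$, and retain $q$ when $\cos(\theta+q)\ge0$. This instance satisfies Assumptions 1–4 of [1]. By translation invariance, $F$ is constant and the frozen gradient is a strictly positive constant. Every model is optimal, yet no algorithm can make the frozen gradient small.

### 1.1 Other Related Works

**Fixed uncertainty sets.** Nested and multilevel estimators for Sinkhorn DRO and conditional stochastic optimization are developed in [2, 3, 4, 5]. Multilevel methods reach order $\epsilon^{-4}$ for smooth nonconvex problems [3, 5]. These results do not cover a discontinuous filter that depends on the model.

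**Decision-dependent distributions.** The frozen and full gradients correspond to stability and optimality in performative prediction [6]. For nonconvex losses, Li and Wai [7] and Xie et al. [8] bound the frozen gradient only up to a non-vanishing error. Anagnostides et al. [9] show that stable points are hard to compute. Izzo et al. [10] differentiate through the distribution when it belongs to a parametric family.

Without such a model one can use gradient-free methods; see Liu et al. [11] for the nonsmooth nonconvex setting. The standard black-box finite-difference estimator has second moment of order $d^2/r^2$, which gives $O(d^2r^{-3}\epsilon^{-3})$ samples in the analysis of Appendix B.3. We save a factor $d^{3/2}/r$ by using the structure of the filter.

**Nonsmooth optimization.** Our stationarity notion is due to Goldstein [12] and Zhang et al. [13]. The first-order rate $O(r^{-1}\epsilon^{-3})$ of Cutkosky et al. [14] requires a gradient estimator of bounded variance. The gradient-free rate $O(dr^{-1}\epsilon^{-3})$ of Kornowski and Shamir [15] requires Lipschitz sample functions. A hard filter supplies neither directly.

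**Techniques we borrow.** Our outer loop is the online-to-nonconvex conversion of [14], combined with randomized smoothing [16, 17] as in [15]. Smoothing an indicator is classical [18]. The lower bound uses randomly rotated chains [19], probabilistic progress along a chain [20], and sums over orthogonal blocks [21]. The new ingredients are the boundary estimator with its variance bound, and a filter that hides each link of a chain while obeying the margin condition.

## 2 Preliminaries

Let $P_{\rm tr}$ be the training distribution and $\nu$ the reference distribution. We write $\lambda>0$ for the multiplier, $\eta>0$ for the entropic regularization, and $\kappa=\lambda\eta$. The symbol $\epsilon$ is reserved for accuracy. Norms are Euclidean, and all functions are jointly measurable.

### 2.1 Adaptive Sinkhorn DRO

The *score* $m_\theta(q)$ is the confidence of sample $q$ minus its adaptive threshold. The filter retains $S_\theta=\{q:m_\theta(q)\ge0\}$, and $\widehat\nu_\theta$ is $\nu$ conditioned on $S_\theta$. Given a cost $C_\theta$ and an upper bound $B$ on the loss, put

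$$w_\theta(p,q)=e^{(\ell(\theta,q)-B-\lambda C_\theta(p,q))/\kappa},\qquad Q_\theta(dq)=\mathbb E_{p\sim P_{\rm tr}}\left[\frac{w_\theta(p,q)}{\mathbb E_{u\sim\widehat\nu_\theta}w_\theta(p,u)}\right]\widehat\nu_\theta(dq).$$

This is the distribution in equation (18) of [1]. We consider the adaptive robust risk and, up to an additive constant, the adaptive dual objective:

$$F(\theta)=R(\theta)+\mathbb E_{Q_\theta}\ell(\theta,q),\qquad \Phi(\theta)=R(\theta)+\kappa\,\mathbb E_p\log\mathbb E_{\widehat\nu_\theta}w_\theta(p,q).\tag{1}$$

Here $R$ is an optional sample-independent term, such as a regularizer. The setting of [1] has $R=0$.

**Assumption 1 (Boundedness and continuity).** The loss and cost take values in $[0,B]$. The functions $\ell,C,m,R$ are $L$-Lipschitz in $\theta$. The initial point satisfies $F(\theta_0)-\inf F\le\Delta$.

**Assumption 2 (Margin).** For all $\theta$ and $x>0$, we have $\nu(|m_\theta|\le x)\le L_Bx$.

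**Assumption 3 (Retained mass).** For all $\theta$, we have $\nu(S_\theta)\ge\delta>0$.

These follow from Assumptions 1–4 of [1] together with the boundedness of the loss and cost imposed in its Proposition B.5. Indeed, a bounded function on $\mathbb R^d$ with Lipschitz gradient is Lipschitz, and $\Delta\le B$ when $R=0$.

In upper bounds, $O(\cdot)$ and $\lesssim$ hide constants that depend only on $B,L,L_B,\delta,\lambda,\eta,\Delta$.

### 2.2 Stationarity and Sampling

The objectives (1) are Lipschitz (Lemma B.1), but they need not be differentiable.

**Definition 1 (Goldstein stationarity).** Let $\partial_rF(\theta)$ be the convex hull of the Clarke subgradients of $F$ at points within distance $r$ of $\theta$. Write $\|\nabla F(\theta)\|_r=\operatorname{dist}(0,\partial_rF(\theta))$. The point $\theta$ is $(r,\epsilon)$-stationary if $\|\nabla F(\theta)\|_r\le\epsilon$.

If $\nabla F$ is $L_F$-Lipschitz, then

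$$\|\nabla F(\theta)\|-L_Fr\le\|\nabla F(\theta)\|_r\le\|\nabla F(\theta)\|.\tag{2}$$

**Definition 2 (Single-pass algorithm).** In each round the algorithm submits a finite list of pairs $(\theta,p)$, and a fresh $q\sim\nu$ is drawn. The algorithm sees $q$. At the submitted pairs it may read the values of $\ell,C,m,R$, and their gradients where these exist. Its number of samples is its number of rounds.

This is the multi-point oracle model of [20]. Training points $p$ may be reused. Our algorithm draws no more training points than reference samples.

## 3 Our Method: Differentiating the Filter

**High-level idea.** We replace the filter by a narrow ramp and evaluate it at randomly perturbed parameters. The perturbation turns a small error in function values into a small error in gradients. A narrow ramp has a large variance, which we reduce by probing each sample at several perturbed parameters.

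### 3.1 AdaDRO Revisited: The Frozen Gradient Need Not Vanish

**Proposition 3.1.** *There is an instance in $\mathbb R^2$, with bounded loss and cost, that satisfies Assumptions 1–4 of [1] and has the following property. Run the update analyzed there (its equation (50), with its Algorithm 2) from $\theta_0=(2,0)$, with steps $\alpha/\sqrt{t+1}$ and any $0<\alpha\le1/2$. Then, almost surely, $\|\theta_t\|\le3$ and $\|\nabla F_t(\theta_t)\|\ge1/3$ for all $t$.*

The proof is in Appendix A. The gap in [1] lies between its equations (102) and (103). The drift of the uncertainty set contributes $O(\alpha_t\log\epsilon^{-1})$ per step, and the sum of these terms does not decay after division by $\sum_t\alpha_t$.

### 3.2 Estimating the Full Gradient

For $h>0$ let $s_h(x)=\min\{1,(1+x/h)_+\}$, and let $s_0=\mathbf 1_{[0,\infty)}$. Define

$$a_\theta(p,q)=\big(1,\;w_\theta(p,q),\;w_\theta(p,q)\ell(\theta,q)\big),\qquad M^h_\theta(p)=\mathbb E_{q\sim\nu}\big[s_h(m_\theta(q))\,a_\theta(p,q)\big].$$

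With $\varphi(M_0,M_1,M_2)=M_2/M_1$, put

$$F^h(\theta)=R(\theta)+\mathbb E_p\,\varphi(M^h_\theta(p)),\qquad b_\theta(p)=\nabla\varphi(M^h_\theta(p)).$$

Then $F^0=F$. The choice $\varphi=\kappa\log(M_1/M_0)$ gives $\Phi$ instead.

**Handling the nested expectation.** Given $(\theta,p)$, draw reference samples and accept each with probability $s_h(m_\theta(q))w_\theta(p,q)$. Let $q^*$ be the first accepted sample and $N$ the number of trials. Then $N$ is geometric with mean $1/M_1$ and independent of $q^*$, while $\mathbb E\ell(\theta,q^*)=M_2/M_1$. Hence

$$\widehat b=N\cdot(0,-\ell(\theta,q^*),1)$$

is unbiased for $b_\theta(p)$. For $\Phi$, use $\widehat b=\kappa(-N',N,0)$, where $N'$ counts the trials up to the first acceptance with probability $s_h(m_\theta(q))$. Since $s_h\ge s_0$, both $M_0$ and $M_1$ are at least $\delta e^{-B(1+\lambda)/\kappa}$. Thus $\widehat b$ has second moment $O(1)$ and expected cost $O(1)$, and it uses no gradients.

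**Parameters.** Given $r,\epsilon\in(0,1]$, set $\Lambda=\log\frac{2d}{r\epsilon}$ and

$$h=\frac{c_0r\epsilon}{\sqrt d},\qquad n=\Big\lceil\frac{\sqrt d}{r}\Big\rceil,\qquad K=\Big\lceil\frac1\epsilon\Big\rceil,\qquad \omega=c_1r\sqrt{\frac\Lambda d}.$$

The small constant $c_0$ and the large constant $c_1$ are fixed in Appendix B.2. A *probe* is a point $\theta+z$, with $z$ uniform in the ball of radius $r/2$. All draws are fresh.

**Algorithm 1: Full-gradient estimator $v(\theta)$**

1. Draw $p\sim P_{\rm tr}$, $q\sim\nu$, a probe $y$, and $\widehat b$ at $(y,p)$. Set
$$I=\nabla R(y)+s_h(m_y(q))\,\nabla a_y(p,q)^\top\widehat b.$$
2. For $i=1,\dots,n$, draw $(p_i,q_i)$ and probes $y_{i0},\dots,y_{iK}$. Skip $i$ if $|m_{y_{i0}}(q_i)|>h+\omega$.
3. For each remaining $i$ and $j=1,\dots,K$, set
$$X_{ij}=h^{-1}\,\mathbf 1\{-h<m_{y_{ij}}(q_i)<0\}\,\big\langle\widehat b_{ij},a_{y_{ij}}(p_i,q_i)\big\rangle\,\nabla m_{y_{ij}}(q_i).$$
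Compute the gradient, and the estimate $\widehat b_{ij}$ at $(y_{ij},p_i)$, only when the indicator is one.
4. Return $v(\theta)=I+\frac1{nK}\sum_{i\text{ not skipped}}\sum_{j=1}^KX_{ij}$.

The required gradients exist almost surely by Rademacher's theorem. Let $f(\theta)=\mathbb E_zF(\theta+z)$.

**Lemma 3.2.** *Under Assumptions 1–3 there is $\sigma=O(1)$ such that, for every $\theta$,*

$$\|\mathbb Ev(\theta)-\nabla f(\theta)\|\le\epsilon/8,\qquad\mathbb E\|v(\theta)\|^2\le\sigma^2.$$

*In expectation, one call uses $O(1)$ gradient evaluations, $O(\sqrt d/r)$ samples and $O(\sqrt d/r+\sqrt\Lambda/\epsilon)$ function evaluations.*

### 3.3 Our Overall Algorithm

Let $\Delta'=\Delta+O(r)$ be an upper bound on $f(\theta_0)-\inf f$. Set

$$T_0=\lceil64\sigma^2/\epsilon^2\rceil,\qquad T_1=\lceil4\Delta'/(r\epsilon)\rceil,\qquad D=\frac r{2T_0},\qquad\alpha=\frac D{\sigma\sqrt{T_0}}.$$

**Algorithm 2: Adaptive DRO with a differentiated filter**

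1. Run $T_1$ epochs. The first starts at $\theta_0$, and each later one starts where its predecessor ended.
2. In an epoch starting at $x_0$, set $u_1=0$. For $t=1,\dots,T_0$:
   - set $x_t=x_{t-1}+u_t$ and draw $y_t$ uniformly on $[x_{t-1},x_t]$;
   - compute $v_t=v(y_t)$ by Algorithm 1;
   - let $u_{t+1}$ be the projection of $u_t-\alpha v_t$ onto the centered ball of radius $D$.
3. Return the starting point $\widehat\theta$ of a uniformly chosen epoch.

**Theorem 3.3 (Convergence with an adaptive cost and a hard filter).** *Suppose Assumptions 1–3 hold. For all $r,\epsilon\in(0,1]$, Algorithm 2 takes $O(r^{-1}\epsilon^{-3})$ iterations and returns $\widehat\theta$ with*

$$\mathbb E\|\nabla F(\widehat\theta)\|_r\le\epsilon.$$

*In expectation it uses*

$$O(r^{-1}\epsilon^{-3})\ \text{gradient evaluations}\qquad\text{and}\qquad O(\sqrt d\,r^{-2}\epsilon^{-3})\ \text{samples},$$

*together with $O(\sqrt d\,r^{-2}\epsilon^{-3}+\sqrt\Lambda\,r^{-1}\epsilon^{-4})$ function evaluations. The same holds for $\Phi$.*

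The proof has to control two effects.

**(i) Bias.** The margin condition makes $F^h$ uniformly close to $F$, but it does not make their gradients close. After smoothing, the gradients differ by $O(h\sqrt d/r)$. This determines $h$.

**(ii) Variance.** With one probe per sample, the second moment bound is of order $1/h\asymp\sqrt d/(r\epsilon)$. For a fixed sample, however, the mean over probes is essentially the gradient of a smoothed bounded function. Its norm is $O(\sqrt d/r)$ however narrow the ramp is. Repeated probing therefore saves a factor $1/\epsilon$ in samples.

For smooth objectives, plain stochastic gradient descent suffices.

**Corollary 3.4.** *Suppose also that $\nabla F$ is $L_F$-Lipschitz for a constant $L_F\ge1$. Run $\theta_{t+1}=\theta_t-\alpha v(\theta_t)$ with $r=\epsilon/L_F$ and $\alpha=\epsilon^2/(4L_F\sigma^2)$. After $T=O(\epsilon^{-4})$ iterations and $O(\sqrt d\,\epsilon^{-5})$ expected samples,*

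$$\min_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\epsilon^2.$$

*The same holds with $\Phi$ in place of $F$.*

*Remark 1.* Suppose the cost and score do not depend on $\theta$, the loss is smooth, and $R=0$. Then $\Phi$ is smooth and $\nabla\Phi(\theta_t)=\nabla F_t(\theta_t)$. Steps 2–3 of Algorithm 1 contribute zero and can be omitted. Corollary 3.4 then gives exactly the inequality of [1] with $O(\epsilon^{-4})$ samples, in line with [3, 5].

## 4 Optimality of the Sample Complexity

**Theorem 4.1.** *There are absolute constants $c_*,\epsilon_0>0$ such that the following holds. Let $0<\epsilon\le\epsilon_0$, $\epsilon\le r\le1$ and $d\ge\epsilon^{-7}$. Consider the instances satisfying Assumptions 1–3 with $B=L=\Delta=\lambda=\eta=1$, $L_B=6$ and $\delta=1/2$.*

*Suppose a randomized single-pass algorithm submits at most $d^{10}$ points per round and achieves $\mathbb E\|\nabla F(\widehat\theta)\|_r\le\epsilon$ on all these instances. Then on some instance its expected number of samples is at least*

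$$c_*\sqrt{\frac d{\log d}}\;r^{-2}\epsilon^{-3}.$$

*This remains true if the class is restricted to instances in which $\nabla F$ is $(\epsilon/r)$-Lipschitz.*

Algorithm 2 is single-pass and submits at most $K+1$ points per round. In this regime its sample count, and also its total number of evaluations, are therefore optimal up to $\sqrt{\log d}$. Taking $r=\epsilon$ shows that the sample count in Corollary 3.4 is optimal up to the same factor.

The hard instance has $\Theta(r^{-1}\epsilon^{-3})$ unknown directions, arranged in chains. A sample reveals a new direction only when it lies very near the filter boundary, which has probability $O(r\sqrt{\log d/d})$. Appendix C gives the proof, and also a version with $R=0$.

## 5 Conclusion

Holding the uncertainty set fixed does not give convergence in adaptive Sinkhorn DRO. Differentiating it does, even through a hard filter. The number of gradient evaluations is independent of the dimension, while the number of samples must grow as $\sqrt d$, up to a logarithmic factor.

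**Limitations.** Our criterion differs from that of [1], whose criterion is unattainable in general. Theorem 3.3 bounds a first moment. As in [1], the score, including its threshold, is treated as an exactly computable Lipschitz function; we also use its gradient and that of the cost. Our negative results concern this abstract model and not a particular network. The constants depend exponentially on $B(1+\lambda)/\kappa$. The lower bound leaves open $r<\epsilon$, small $d$, and algorithms that revisit stored reference samples. We report no experiments.

## References

[1] J. Huang, M. Li, H. Ding. Bootstrap your uncertainty: Adaptive robust classification driven by optimal-transport. *NeurIPS*, 2025.

[2] J. Wang, R. Gao, Y. Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926.

[3] Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.

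[4] Y. Yang, Y. Zhou, Z. Lu. Nested stochastic gradient descent for Sinkhorn distance-regularized distributionally robust optimization. arXiv:2503.22923.

[5] B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.

[6] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.

[7] Q. Li, H.-T. Wai. Stochastic optimization schemes for performative prediction with nonconvex loss. arXiv:2405.17922.

[8] T. Xie, D. Zhu, J. Liu, M. M. Khalili, X. Zhang. SPRINT: Stochastic performative prediction with variance reduction. arXiv:2509.17304.

[9] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180.

[10] Z. Izzo, L. Ying, J. Zou. How to learn when data reacts to your model: Performative gradient descent. *ICML*, 2021.

[11] C. Liu, Z. Wan, H. Ye, J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.

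[12] A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.

[13] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

[14] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[15] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

[16] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.

[17] T. Lin, Z. Zheng, M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

[18] J. Horowitz. A smoothed maximum score estimator for the binary response model. *Econometrica*, 1992.

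[19] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[20] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[21] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[22] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[23] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## A Omitted Materials

### A.1 Proof of Proposition 3.1

Take one training point and zero cost. Let $q=(u,z)$ be uniform on $[0,2\pi)\times[0,1/2]$. Write $e_u=(\cos u,\sin u)$, and write $\theta=\varrho e_\vartheta$ in polar coordinates.

Use the confidence $\langle\theta,e_u\rangle+z$ and threshold zero. The score is 1-Lipschitz, the margin condition holds with $L_B=4$, and $\nu(S_\theta)\ge1/2$.

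Let $\psi\ge0$ be smooth and $2\pi$-periodic, with $\psi'=1$ on $[-2\pi/3,2\pi/3]$. Define $\ell$ as

$$\tfrac12(\varrho-2)^2+\psi(\vartheta-u)$$

times a smooth radial cutoff that equals one near $[1,3]$ and is supported in $[1/2,4]$. This loss is bounded and uniformly smooth.

Suppose $1\le\varrho\le3$. Every retained sample has $\cos(\vartheta-u)\ge-1/2$. All retained samples therefore have the same gradient

$$G(\theta)=(\varrho-2)e_\vartheta+\varrho^{-1}e_{\vartheta+\pi/2}.$$

This is the frozen gradient, and $\|G(\theta)\|\ge1/3$.

Each level of the multilevel estimator in [1] is a self-normalized average of retained gradients, so it equals $G(\theta)$. The estimator is thus zero unless level zero is selected. In that case it is $G(\theta)$ divided by a probability of at least $1/2$.

Every update is consequently $\theta\mapsto\theta-sG(\theta)$ with $s\in[0,1]$. The new radial component is $(1-s)\varrho+2s\in[1+s,3-s]$, and the tangential component has size at most $s$. The new norm lies in $[1,3]$, and induction finishes the proof. □

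## B Theoretical Foundations

The arguments apply to both choices of $\varphi$. The functions $F$ and $\Phi$ differ by $O(1)$, so $\Phi$ also has initial gap $O(1)$.

### B.1 Stability of the Filtered Objective

**Lemma B.1.** *Uniformly in $h\ge0$ and $p$, the functions $M^h_\theta(p)$, $b_\theta(p)$ and $F^h(\theta)$ are $O(1)$-Lipschitz in $\theta$. Moreover $\|b_\theta(p)\|\lesssim1$ and $\|F^h-F\|_\infty\lesssim h$. For $h>0$ and almost every $\theta$,*

$$\nabla F^h=\nabla R+\mathbb E_{p,q}\Big[s_h(m_\theta)\,\nabla a_\theta^\top b_\theta+h^{-1}\mathbf 1\{-h<m_\theta<0\}\langle b_\theta,a_\theta\rangle\nabla m_\theta\Big].\tag{3}$$

*Proof.* The feature vector $a_\theta$ is bounded and $O(1)$-Lipschitz. The functions $s_h$ and $s_0$ differ only on $(-h,0)$, so Assumption 2 gives $\|M^h_\theta-M^0_\theta\|\lesssim h$.

Let $h>0$. The gradient of a Lipschitz function vanishes almost everywhere on each of its level sets. Hence, for each $q$ and almost every $\theta$,

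$$\nabla[s_h(m_\theta(q))]=h^{-1}\mathbf 1\{-h<m_\theta(q)<0\}\nabla m_\theta(q).$$

The function $M^h$ is Lipschitz. By Fubini's theorem and dominated convergence, we may differentiate it under the expectation at almost every $\theta$. The indicator has mean at most $L_Bh$, so this derivative is $O(1)$. Thus the Lipschitz constant of $M^h$ is $O(1)$, and letting $h\to0$ gives the same for $M^0$.

All the vectors $M^h_\theta(p)$ lie in the box

$$[\delta,1]\times[\delta e^{-B(1+\lambda)/\kappa},1]\times[0,B],$$

on which $\varphi$ has bounded first and second derivatives. This gives the remaining bounds. The chain rule, with the same interchange for the expectation over $p$, gives (3). □

Since $F$ is Lipschitz, $f$ is continuously differentiable and

$$\nabla f(\theta)=\mathbb E_z\nabla F(\theta+z)\in\partial_{r/2}F(\theta).\tag{4}$$

We also use the following standard smoothing bound.

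**Lemma B.2.** *If $g:\mathbb R^d\to\mathbb R$ is bounded and Lipschitz, then $\|\mathbb E_z\nabla g(\theta+z)\|\le2\sqrt d\,\|g\|_\infty/r$.*

*Proof.* By the divergence theorem, the vector equals $\frac{2d}r\mathbb E[g(\theta+\frac r2u)u]$, with $u$ uniform on the unit sphere. For every unit vector $e$, we have $\mathbb E|\langle u,e\rangle|\le d^{-1/2}$. □

### B.2 Proof of Lemma 3.2

Define $X_{ij}$ for every $i$, whether skipped or not, and let $\widetilde v=I+\frac1{nK}\sum_{i,j}X_{ij}$. Write $X$ for a generic summand.

**Step 1: Bias.** By (3) and the unbiasedness of $\widehat b$, we have $\mathbb E\widetilde v=\mathbb E_z\nabla F^h(\theta+z)$. Lemma B.2, applied to $F^h-F$, gives

$$\|\mathbb E\widetilde v-\nabla f(\theta)\|\lesssim h\sqrt d/r=c_0\epsilon.$$

Fix $c_0$ so that the left side is at most $\epsilon/16$.

**Step 2: Second moment.** We have $\mathbb E\|I\|^2\lesssim1$. A probe is independent of its sample, so the indicator in $X$ equals one with probability at most $L_Bh$. Therefore

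$$\mathbb E\|X\|\lesssim1,\qquad\mathbb E\|X\|^2\lesssim1/h.$$

Fix $(p,q)$, and put $g(y)=\langle b_y(p),a_y(p,q)\rangle$ and $s(y)=s_h(m_y(q))$. By Lemma B.1, $g$ is bounded and $O(1)$-Lipschitz. The product rule gives

$$\overline X:=\mathbb E[X\mid p,q]=\mathbb E_z[g\nabla s]=\mathbb E_z\nabla(gs)-\mathbb E_z[s\nabla g],$$

with all functions evaluated at $\theta+z$. Lemma B.2 now yields $\|\overline X\|\lesssim\sqrt d/r$ for every $(p,q)$. Consequently,

$$\mathbb E\|\overline X\|^2\le\sup\|\overline X\|\cdot\mathbb E\|X\|\lesssim\sqrt d/r.$$

The $n$ groups are independent, and the terms within a group are independent given $(p_i,q_i)$. By the law of total variance,

$$\mathbb E\Big\|\frac1{nK}\sum_{i,j}X_{ij}\Big\|^2\le\|\mathbb EX\|^2+\frac{\mathbb E\|\overline X\|^2}{n}+\frac{\mathbb E\|X\|^2}{nK}\lesssim1+\frac{\sqrt d}{rn}+\frac1{nKh}\lesssim1.$$

**Step 3: Skipped samples.** We use concentration on the Euclidean ball [22]. There are absolute constants $A,a>0$ such that, for independent uniform points $Z,Z'$ in the unit ball and any 1-Lipschitz $g$,

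$$\Pr(|g(Z)-g(Z')|>x)\le Ae^{-adx^2}.$$

If $i$ is skipped and $X_{ij}\ne0$, then $|m_{y_{i0}}(q_i)-m_{y_{ij}}(q_i)|>\omega$. This has probability at most $Ae^{-ac_1^2\Lambda/L^2}$. The conditional second moment of $\widehat b_{ij}$ is $O(1)$, so Jensen's inequality gives

$$\mathbb E\|v-\widetilde v\|^2\lesssim h^{-2}e^{-ac_1^2\Lambda/L^2}.$$

We have $\Lambda\ge\log2$ and $(h\epsilon)^{-1}\le c_0^{-1}e^{2\Lambda}$. A large enough constant $c_1$ therefore makes the left side at most $(\epsilon/16)^2$. Together with Steps 1 and 2, this proves both moment bounds.

**Step 4: Cost.** The expected number of indicators equal to one is at most $nKL_Bh=O(1)$. Each of these, like the term $I$, costs $O(1)$ gradients and $O(1)$ expected auxiliary samples. The expected number of samples is thus $n+O(1)$.

An index $i$ survives step 2 of Algorithm 1 with probability at most $L_B(h+\omega)$. The expected number of function evaluations is therefore

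$$O\big(n+nK(h+\omega)\big)=O\big(\sqrt d/r+\sqrt\Lambda/\epsilon\big).\qquad\square$$

### B.3 Convergence Analysis

*Proof of Theorem 3.3.* We follow [14] and keep track of the bias. Consider one epoch. For $\|u\|\le D$, nonexpansiveness of the projection gives

$$\|u_{t+1}-u\|^2\le\|u_t-u\|^2-2\alpha\langle v_t,u_t-u\rangle+\alpha^2\|v_t\|^2.$$

Sum over $t$, and take $u$ of norm $D$ opposite to $\sum_tv_t$. Taking expectations gives

$$\mathbb E\sum_t\langle v_t,u_t\rangle\le-D\,\mathbb E\Big\|\sum_tv_t\Big\|+D\sigma\sqrt{T_0}.$$

Since $y_t$ is uniform on $[x_{t-1},x_t]$, Lemma 3.2 gives

$$\mathbb E[f(x_{T_0})-f(x_0)]=\mathbb E\sum_t\langle\nabla f(y_t),u_t\rangle\le\mathbb E\sum_t\langle v_t,u_t\rangle+DT_0\epsilon/8.$$

Splitting $v_t-\nabla f(y_t)$ into a martingale difference and a bias, we also get

$$\mathbb E\Big\|\sum_t(v_t-\nabla f(y_t))\Big\|\le\sigma\sqrt{T_0}+T_0\epsilon/8.$$

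Every $y_t$ is within $DT_0=r/2$ of $x_0$. By (4), the average of the vectors $\nabla f(y_t)$ lies in $\partial_rF(x_0)$. Combining the last three displays,

$$\mathbb E\|\nabla F(x_0)\|_r\le\frac2r\,\mathbb E[f(x_0)-f(x_{T_0})]+\frac{2\sigma}{\sqrt{T_0}}+\frac\epsilon4.$$

On averaging over the epochs, the first term telescopes to at most $2\Delta'/(rT_1)\le\epsilon/2$. The second term is at most $\epsilon/4$. There are $T_0T_1=O(r^{-1}\epsilon^{-3})$ iterations, and Lemma 3.2 bounds the cost of each. □

*Proof of Corollary 3.4.* We have $\|\nabla f-\nabla F\|\le L_Fr/2=\epsilon/2$. The bias of $v$ relative to $\nabla F$ is thus at most $5\epsilon/8$. Smoothness and the inequality $2\langle x,y\rangle\ge\|x\|^2-\|x-y\|^2$ give

$$\mathbb EF(\theta_{t+1})\le\mathbb EF(\theta_t)-\frac\alpha2\mathbb E\|\nabla F(\theta_t)\|^2+\frac\alpha2\cdot\frac{25\epsilon^2}{64}+\frac{L_F\alpha^2\sigma^2}2.$$

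Sum over $T=\lceil8\Delta/(\alpha\epsilon^2)\rceil$ steps. The average of $\mathbb E\|\nabla F(\theta_t)\|^2$ is at most $(\frac14+\frac{25}{64}+\frac14)\epsilon^2<\epsilon^2$. □

## C Proof of the Lower Bound

Notation is local to this appendix. The letter $A$ denotes absolute constants that may change from line to line and do not depend on the small constant $c\in(0,1]$ below.

### C.1 A Chain with a Small Hidden Part

Let $u_1,\dots,u_T\in\mathbb R^{d'}$ be orthonormal. For $y\in\mathbb R^{d'}$ write $x_j=\langle u_j,y\rangle$. Put $\Gamma_0=0$ and $\Gamma_j=u_1+\dots+u_j$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$. Let $\zeta=c/(2\sqrt T)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=\min\{2(x-\zeta)_+,1\}$. Set

$$W(y)=\sum_{j=1}^T\psi(x_j)+c\sum_{j=2}^T\chi(8(x_j-1))\,\chi(8x_{j-1})\,x_{j-1},$$

$$H(y)=-c\sum_{j=1}^T\chi(8\|y-\Gamma_{j-1}\|)\,x_j.$$

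We call the second sum in $W$ the *coupling*.

Each coordinate appears in at most three terms of $W$. Hence $\|\nabla W\|\le A\sqrt T$, and $\nabla W$ is $A$-Lipschitz. Also $W(0)=0$. It follows that, for every $\rho>0$, the gradient of $\chi(\|y\|/\rho)W(y)$ has norm at most $A_1\sqrt T$, with $A_1$ absolute.

Take $\rho=(A_1+2)\sqrt T$. Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(s)=\min\{s,\rho,\max(3\rho-s,1)\}$, and set

$$V(y)=\Psi(\|y\|)-\chi(\|y\|/\rho)\,W(y).$$

The terms of $H$ are supported in disjoint balls of radius $1/4$, and $x_j=\langle u_j,y-\Gamma_{j-1}\rangle$. By the product rule, $\nabla V$ and $\nabla H$ are $A$-Lipschitz. Moreover $V(0)=H(0)=0$, and

$$-AT\le V(y)\le AT+\|y\|,\qquad\|\nabla V\|\le A\sqrt T,\qquad|H|\le\tfrac14,\qquad\|\nabla H\|\le Ac.\tag{5}$$

**Lemma C.1.** *For a small enough absolute constant $c$, we have $\|\nabla H\|\le1$, and $\|\nabla(V+H)(y)\|<c/2$ implies $\|y\|<\rho$ and $x_T>1/2$.*

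*Proof.* The first claim follows from (5). For $\|y\|\ge\rho$ the function $H$ vanishes. The gradient of $V$ has norm at least $\rho-A_1\sqrt T\ge2$ when $\rho\le\|y\|\le2\rho$, and at least one when $\|y\|>2\rho$. So a point satisfying the hypothesis has $\|y\|<\rho$.

Put $V_0(y)=\frac12\|y\|^2-\sum_j\psi(x_j)$ and $g(x)=x-\psi'(x)$. Then

$$\nabla V_0(y)=y^\perp+\sum_jg(x_j)u_j,$$

where $y^\perp$ is the component of $y$ orthogonal to all $u_j$. The three linear pieces of $g$ are $x$, $2\zeta-x$ and $x-1$. Hence

$$|g(x)|\ge\operatorname{dist}(x,\{0,1\})-2\zeta,\qquad g(x)\le\zeta\le c/2\ \text{ for }x\le1/2.\tag{6}$$

The coupling and $H$ contribute at most $Ac$ to the derivative along each $u_j$. Thus $|g(x_j)|\le Ac$. For small $c$, (6) gives $s\in\{0,1\}^T$ with $|x_j-s_j|<1/8$ for all $j$. Near $y$, the $j$th coupling term equals $cx_{j-1}$ if $(s_{j-1},s_j)=(0,1)$, and it is zero otherwise.

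Suppose such a pair occurs. Then $y$ is at distance at least $7/8$ from every $\Gamma_i$, so $H$ vanishes near $y$. The derivative of $V+H$ along $u_{j-1}$ is $g(x_{j-1})-c\le-c/2$, a contradiction.

So $s$ consists of $J$ ones followed by zeros, and the coupling vanishes near $y$. Therefore $\|\nabla V_0(y)\|\le Ac$. By (6), for small $c$,

$$\|y-\Gamma_J\|\le\|\nabla V_0(y)\|+2\zeta\sqrt T\le Ac+c<1/8.$$

If $J<T$, then $H=-cx_{J+1}$ near $y$. The derivative along $u_{J+1}$ is then $g(x_{J+1})-c\le-c/2$, again a contradiction. Hence $J=T$ and $x_T>1/2$. □

Fix such a $c$. Let $V^{[J]}$ and $H^{[J]}$ be obtained by keeping only the terms with $j\le J$ in $W$ and $H$. They depend only on $u_1,\dots,u_J$.

### C.2 Hiding the Chain in a Filter

For $U\in[-1,1]$ define

$$\tau_U(x)=\operatorname{sign}(x)\,(|x|-|U|/2)_+-U/2.$$

This function is nondecreasing and 1-Lipschitz, vanishes at $x=U$, and is constant on $|x|\le|U|/2$. It also satisfies

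$$|\tau_U(x)|\ge|x-U|/3.\tag{7}$$

To check (7), note that $|\tau_U(x)|=|U|/2$ when $|x|\le|U|/2$. Outside this interval, $\tau_U(x)$ equals $x-U$ if $xU\ge0$ and equals $x$ otherwise. In particular, $\tau_U(x)$ has the sign of $x-U$.

Choose

$$k=\Big\lfloor\Big(\frac c{24\epsilon}\Big)^2\Big\rfloor,\qquad\mu=\frac{A_2r}{k\epsilon}\asymp r\epsilon,\qquad T=\Big\lfloor\frac{c'}{r\epsilon}\Big\rfloor,\qquad d'=\lfloor d/k\rfloor.$$

Here $A_2$ is an absolute Lipschitz constant for $\nabla(V+H)$, and $c'$ is a small absolute constant. For small $\epsilon_0$ we have $k,T\ge1$, $\mu\le1/2$ and $T\le d'/2$.

Split $\theta$ into $k$ blocks $\theta^{(i)}\in\mathbb R^{d'}$, ignoring any leftover coordinates. Give each block an independent, uniformly random orthonormal frame $(u_{i,j})_{j\le T}$, with associated functions $V_i$ and $H_i$.

Take $\theta_0=0$ and a single training point. The reference sample is drawn as follows.

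- With probability $1-2\mu$, it is a fixed atom with loss zero, cost zero and score one.
- With probability $2\mu$, it is $(i,U,o)$, uniform on $\{1,\dots,k\}\times[-1,1]\times\{0,1\}$. Its loss and cost both equal $o$, and its score is
$$m_\theta(i,U,o)=(2o-1)\,\mu\,\tau_U\big(H_i(\theta^{(i)}/\mu)\big).$$

Finally, put $\beta=\frac1{2(1-\mu)}\in[\frac12,1]$ and $R(\theta)=\frac{\beta\mu}k\sum_iV_i(\theta^{(i)}/\mu)$.

**Verification of the assumptions.** The score is 1-Lipschitz. By (7), for $x<1$,

$$\nu(|m_\theta|\le x)\le2\mu\cdot\frac{3x}\mu=6x,$$

and for $x\ge1$ this bound is trivial.

For almost every $(i,U)$ exactly one value of $o$ is retained, and it is $o=1$ when $U<H_i(\theta^{(i)}/\mu)$. Hence $\nu(S_\theta)=1-\mu\ge1/2$. Since the loss equals the cost and $\lambda=1$, the weight $w$ is constant and $Q_\theta=\widehat\nu_\theta$. Therefore

$$F(\theta)=\beta\mu+\frac{\beta\mu}k\sum_{i=1}^k(V_i+H_i)(\theta^{(i)}/\mu).\tag{8}$$

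By (5), the initial gap is at most $A\mu T$, and $R$ is $A\sqrt{T/k}$-Lipschitz. Since $r\ge\epsilon$, both quantities are at most one for small $c'$. The gradient of $F$ is Lipschitz with constant $A_2/(k\mu)=\epsilon/r$.

### C.3 Proof of Theorem 4.1

Put

$$\xi=8\sqrt{\frac{\log d}{d'}},\qquad N=\Big\lfloor\frac{kT}{32\mu\xi}\Big\rfloor\asymp\sqrt{\frac d{\log d}}\;r^{-2}\epsilon^{-3}.$$

We have $kT^2=O(\epsilon^{-6})=O(d^{6/7})$. For small $\epsilon_0$ it follows that $2\rho\xi<\zeta$ and $kT\le d$. Also $N\le d^2$.

Call a sample $(i,U,o)$ *informative for block $i$* if $|U|\le\xi$. Let $J_i(t)$ be the number of such samples in the first $t$ rounds, capped at $T$. These counts are independent of the frames.

**Step 1: A simulated run.** Condition on the sample sequence and on the algorithm's random seed. Run the algorithm for at most $N$ rounds. In round $t$, answer using $V_i^{[J_i(t-1)]}$ in place of $V_i$ and $H_i^{[J_i(t)]}$ in place of $H_i$. Treat an output as a point submitted in the next round.

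In this run, the points submitted in round $t$ depend only on the vectors $u_{i,j}$ with $j\le J_i(t-1)$. For such a point $\theta$ and a block $i$, put $y=\theta^{(i)}/\mu$ and $J=J_i(t-1)$. Let $P$ be the projection onto the orthogonal complement of $u_{i,1},\dots,u_{i,J}$. Let $\mathcal E$ be the event that

$$|\langle u_{i,j},y\rangle|\le\xi\|Py\|\qquad\text{for all }j>J,\tag{9}$$

for every submitted point and every block.

Given the vectors used so far, each $u_{i,j}$ with $j>J$ is uniform on the unit sphere of a space of dimension at least $d'/2$. A uniform unit vector $u\in\mathbb R^n$ satisfies $\Pr(|\langle u,e\rangle|>\xi)\le2e^{-n\xi^2/2}$ for each fixed unit vector $e$ [23, Lemma 2.2].

Each inequality in (9) therefore fails with probability at most $2d^{-16}$. There are at most $(N+1)d^{10}kT\le2d^{13}$ of them, so $\Pr(\mathcal E)\ge7/8$.

**Step 2: On $\mathcal E$, the simulated answers are correct.** Fix a submitted point and a block, and drop the index $i$. The case $J=T$ is immediate, so let $J<T$.

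If $\|y\|>2\rho$, then near $y$ both versions of $V$ equal $\Psi(\|\cdot\|)$, and both versions of $H$ vanish. Otherwise, (9) gives $|x_j|<\zeta$ for all $j>J$. Thus $V=V^{[J]}$ near $y$. The terms of $H$ with $j\ge J+2$ are supported where $x_{J+1}\ge3/4$, so $H=H^{[J+1]}$ near $y$.

This settles the answers about $R$, and the score of an informative sample. For a sample of this block with $|U|>\xi$, there are two cases.

- If $\|y-\Gamma_J\|>1/4$, then $H=H^{[J]}$ near $y$.
- If $\|y-\Gamma_J\|\le1/4$, then $H^{[J]}=0$ near $y$. Also $\|Py\|\le1/4$, so (9) gives $|H(y)|\le\xi/4<|U|/2$. Hence $\tau_U(H)$ and $\tau_U(H^{[J]})$ both equal $-U/2$ near $y$.

The true and simulated functions thus agree in a neighborhood of every submitted point. By induction, the two runs coincide on $\mathcal E$.

**Step 3: Half of the chains are unfinished.** A sample is informative with probability $2\mu\xi$. The expected number of informative samples among the first $N$ is at most $kT/16$. By Markov's inequality, with probability at least $7/8$ there are fewer than $kT/2$. In that case $J_i(N)<T$ for at least $k/2$ blocks.

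Suppose the algorithm uses at most $N/4$ samples in expectation on every instance. It then stops within $N$ rounds with probability at least $3/4$. With probability at least $1/2$, this event, the previous one and $\mathcal E$ all occur.

On their intersection, (9) shows that each unfinished block of the output has $\|y\|\ge\rho$ or $|x_T|<1/2$. By Lemma C.1 and (8),

$$\|\nabla F(\widehat\theta)\|\ge\frac\beta k\cdot\frac c2\sqrt{\frac k2}\ge4\epsilon.$$

By (2), $\|\nabla F(\widehat\theta)\|_r\ge3\epsilon$. Its expectation, averaged over the frames, is thus at least $3\epsilon/2$. For some fixed choice of frames the expectation exceeds $\epsilon$, which contradicts the guarantee of the algorithm. □

*Remark 2 (The case $R=0$).* The lower bound also holds under the literal assumptions of [1], for algorithms whose output satisfies $\|\widehat\theta\|\le M/\epsilon$ for a fixed constant $M$.

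By (5), $|R|=O(1+M)$ on the ball of radius $M/\epsilon+r$. Compose $R$ with a smooth nondecreasing function that is the identity on a neighborhood of this range and is constant far out on each side. Add the result, shifted to be nonnegative, to the loss, and then set $R=0$.

The new loss is smooth and bounded by $O(1+M)$. The distribution $Q_\theta$ is unchanged, and on the ball $F$ changes only by a constant. The new oracle answers can be computed from the old ones, so the same lower bound applies.
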